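# Lifted Disjoint Paths with Few Lifted Edges and Few Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lifted disjoint paths problem when its lifted edges are fixed in advance. Hornakova et al. (2020) proved the problem NP-hard with only negative and with only positive lifted edges, using unboundedly many lifted edges and time frames. We prove nearly matching upper and lower bounds for every lifted graph with nonzero costs. Let $\nu$ be its matching number, $T\ge 9$ the number of frames and $N$ the number of nodes. The problem reduces to $N^{O(\nu T)}$ flow computations. Under the Exponential Time Hypothesis, every algorithm needs exponent $\Omega(\nu T/\log(\nu T))$. For the size of exact linear and semidefinite formulations, the optimal exponent is $\Theta(\nu T)$, unconditionally. In particular, one lifted edge of either sign makes the problem W[1]-hard in the number of frames.

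## 1 Introduction

A cheapest set of node-disjoint paths in an acyclic network can be found by minimum cost flow. In multiple object tracking, the nodes are detections in video frames and the paths are trajectories. Hornakova et al. (2020) extended this model by *lifted edges*, whose cost is paid when both endpoints lie on one path. Their two theorems state that the resulting problem is NP-hard if all lifted costs are negative, and also if all are positive.

In both reductions, the number of lifted edges and the number of frames grow with the input. Yet these are the quantities that their tracker reduces, by thinning out the lifted graph and by processing short time intervals. NP-hardness does not tell how much such restrictions can help.

We address this question in three steps. First, we reduce constraint satisfaction to lifted disjoint paths so that each lifted edge, whatever its sign, verifies $\Omega(T)$ constraints over arbitrarily large domains (Section 4). Second, we determine the exponent of the running time up to a logarithmic factor, for every lifted graph and every $T\ge9$ (Section 5). Third, we determine the exponent of the size of exact convex formulations up to a constant factor (Section 6).

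The only property of the lifted graph that enters these exponents is its matching number. The lower bounds hold even if all base edges between detections have the same cost.

## 2 Related Work

**Lifted disjoint paths.** Besides proving NP-hardness, Hornakova et al. (2020) developed linear relaxations and a cutting plane solver. An approximate solver followed in (Hornakova et al., 2021). Ganian et al. (2021) mapped the complexity of the problem under bounds on the number of frames, the number of tracked objects, the degree and the treewidth. We instead fix the lifted graph and leave the number of objects unrestricted.

**Paths with prescribed endpoints.** In acyclic graphs, a fixed number of terminal pairs can be linked in polynomial time (Fortune et al., 1980), but the problem is W[1]-hard in that number (Slivkins, 2010). In the two-commodity reduction of Even et al. (1976), one commodity has demand one. NP-hardness for a single negative lifted edge is implicit there.

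**Cycle factors.** The closest construction we know is due to Hörsch et al. (2025). They simulate the permutation programs of Barrington (1989) by cycle factors, with alternating cycles keeping the occurrences of a Boolean variable consistent. They do not consider lifted edges, but cutting their cycles open gives another route to NP-hardness with one lifted edge of either sign. The resulting paths grow with the size of the formula.

**Lower bounds for constraint satisfaction.** Our running time bound starts from the theorem of Marx (2010) on sparse constraint graphs. Our bound on formulations starts from the results of Lee et al. (2015) and Grigoriev (2001). It uses Tseitin formulas, as Göös et al. (2018) did for independent set polytopes.

**Contribution relative to earlier reductions.** Our reduction has linear size and spends eight frames per constraint, independently of the domain size. This makes lower bounds possible when the lifted graph and the number of frames are both constant. To our knowledge, no such bounds were known for either sign.

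## 3 Problem Formulation

We recall the problem and introduce the restrictions we study. All proofs are in the Appendix.

**Flow network and lifted graph.** Let $G=(V,E)$ be a simple acyclic digraph with source $s$, sink $t$ and $st\notin E$. Its edges are *base edges*. Put $N=|V|$ and call $V'=V\setminus\{s,t\}$ the *inner nodes*. The *lifted graph* $G'=(V',E')$ is also simple and acyclic.

A *solution* is a set of $st$-paths, called *tracks*, no two of which share an inner node. The vectors $x\in\{0,1\}^{V'}$ and $y\in\{0,1\}^E$ indicate the nodes and edges it uses. For $vw\in E'$, set $y'_{vw}=1$ if some track visits $v$ and later $w$, and $y'_{vw}=0$ otherwise.

**Optimization problem.** Given rational costs, the task is to find a solution minimizing
$$\langle c,y\rangle+\langle c',y'\rangle+\langle\omega,x\rangle .$$
We write $\mathcal P(G,G')$ for the convex hull of the vectors $(x,y,y')$ of all solutions. An instance is *plain* if $\omega=0$, every inner node has edges of cost $0$ from $s$ and to $t$, and all other base edges cost $-1$.

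**Patterns.** A *pattern* $H$ is a simple acyclic digraph with at least one edge, no isolated nodes, and a nonzero rational cost on each edge. Its *matching number* $\nu(H)$ is the largest number of pairwise node-disjoint edges. We denote by $\mathrm{LDP}(H)$ the problem restricted to instances in which $G'$, with its costs and without its isolated nodes, is isomorphic to $H$.

**Frames.** An instance has $T$ *frames* if its inner nodes can be labelled with numbers in $\{1,\dots,T\}$ that increase along every base edge between inner nodes. We denote by $\mathrm{LDP}(H,T)$ the corresponding restriction of $\mathrm{LDP}(H)$. The *span* is the least $\Delta\ge1$ such that, for each $vw\in E'$, every $vw$-path in $G$ has at most $\Delta$ edges. For $T\ge2$ we have $\Delta\le T-1$.

## 4 Reduction

**Constraint satisfaction.** A binary CSP $I$ has variables $z$ with nonempty finite domains $D_z$. Constraint $j$ requires $(z_j,z_j')\in R_j$, for two variables $z_j,z'_j$ and a nonempty relation $R_j$. The size of $I$ is $\|I\|=\sum_z|D_z|+\sum_j|R_j|$. The *indicator vector* $\lambda$ of an assignment has $\lambda_{z,a}=1$ if $z$ has value $a$, and $\lambda_{z,a}=0$ otherwise.

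**Proposition 1.** *Let $H$ be a pattern with $\nu=\nu(H)$, let $\ell\ge1$, and let $I$ be a binary CSP with at most $\nu\ell$ constraints. In time polynomial in $\|I\|$, $\ell$ and the size of $H$, one can compute a plain instance of $\mathrm{LDP}(H,8\ell+1)$, a number $\theta$ and base edges $e(z,a)$ with the following properties.*

1. *There are $O(\|I\|+\nu\ell+|V(H)|)$ nodes and base edges.*
2. *Every solution costs at least $\theta$.*
3. *The vectors $(y_{e(z,a)})_{z,a}$ of the solutions of cost $\theta$ are exactly the indicator vectors of the satisfying assignments of $I$.*

A positive lifted edge forbids only one destination of a track. We must therefore send the track to that one destination whenever any test fails. To achieve this, the track undoes its earlier steps after a failure, in the manner of reversible computation (Bennett, 1973).

**Tests.** Pad $I$ to exactly $\nu\ell$ constraints, using trivial constraints on new variables with one-element domains. Split the constraints into $\nu$ *groups* of size $\ell$. We describe one group and number its constraints $1,\dots,\ell$.

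Constraint $j$ receives two auxiliary variables $\alpha_j,\beta_j$ with domain $R_j$. Each $\rho=(a,b)\in R_j$ defines three conditions:
$$C_1:\ z_j=a,\qquad C_2:\ z'_j=b,\qquad C_3:\ \beta_j=\rho .$$
The group has nodes $A_1,\dots,A_{\ell+1}$ and $B_1,\dots,B_{\ell+1}$. For each pair $(j,\rho)$ it has nine further nodes $p_h,q_h,r_h$, where $h=1,2,3$. We suppress the index $(j,\rho)$ and put $p_4=A_{j+1}$ and $q_4=B_{j+1}$. The *test edges* are listed below. Each is meant to be used exactly when its guard holds.

| Test edges | Guard |
|---|---|
| $A_j\to p_1$ and $q_1\to B_j$ | $\alpha_j=\rho$ |
| $p_h\to p_{h+1}$ and $q_{h+1}\to q_h$ | $C_h$ |
| $p_h\to r_h$ and $r_h\to q_h$ | not $C_h$ |

**Strands.** We enforce the guards by adding dummy nodes. As usual, give each node $u$ an out-port $u^+$ and an in-port $u^-$, and regard an edge $u\to w$ as joining $u^+$ and $w^-$. A *strand* is a sequence of alternating out-ports and in-ports. Any two consecutive ports, in either order, define a base edge. Each occurrence of $\circ^+$ or $\circ^-$ below is a port of a new dummy node.

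For each $(j,\rho)$ and $h=1,2,3$, the *block* of the condition $C_h$ is
$$W_h=\big(q_{h+1}^+,\ q_h^-,\ r_h^+,\ \circ^-,\ \circ^+,\ r_h^-,\ p_h^+,\ p_{h+1}^-\big).$$
There is one strand for every variable and every value in its domain.

- The strand of $(\alpha_j,\rho)$ is $\big(A_j^+,\ p_1^-,\ \circ^+,\ \circ^-,\ q_1^+,\ B_j^-\big)$.
- The strand of $(\beta_j,\rho)$ is the block $W_3$ of $(j,\rho)$. It runs from $B_{j+1}^+$ to $A_{j+1}^-$.
- Each variable $z$ of $I$ has two dummy nodes $X_z,Y_z$. Let $W^{(1)},\dots,W^{(g)}$, with $g\ge0$, be the blocks from all groups whose condition is $z=a$. The strand of $(z,a)$ is
$$\big(X_z^+,\ \circ^-,\ \ W^{(1)},\circ^+,\circ^-,\ \ \dots,\ \ W^{(g)},\circ^+,\circ^-,\ \ \circ^+,\ Y_z^-\big).$$
Its first edge is $e(z,a)$.

The *port graph* is the bipartite graph formed by all ports and edges of the strands. Its edges are the only base edges between inner nodes. Those without a dummy endpoint are exactly the test edges.

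**Lemma 1.** *The perfect matchings of the port graph correspond bijectively to the assignments $\sigma$ of all variables, including the auxiliary ones. A test edge belongs to the matching $M_\sigma$ if and only if its guard holds under $\sigma$.*

We say that $\sigma$ *passes* constraint $j$ if the three conditions of $(j,\sigma(\alpha_j))$ hold.

**Lemma 2.** *In each group, the path that starts at $A_1$ and follows $M_\sigma$ ends at $A_{\ell+1}$ if $\sigma$ passes all constraints of the group. Otherwise it ends at $B_1$.*

**Lifted edges.** Take a maximum matching $v_1w_1,\dots,v_\nu w_\nu$ of $H$. Identify $v_i$ with the node $A_1$ of group $i$. Identify $w_i$ with $A_{\ell+1}$ of that group if $c'_{v_iw_i}<0$, and with $B_1$ otherwise. The remaining nodes of $H$ become new inner nodes. Finally, add $s$, $t$ and their edges, and choose the base and node costs so that the instance is plain.

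## 5 Complexity

ETH denotes the Exponential Time Hypothesis (Impagliazzo et al., 2001). Our first theorem implies both theorems of Hornakova et al. (2020), by taking for $H$ one edge of cost $-1$ or $+1$.

**Theorem 1.** *For every pattern $H$, the problem $\mathrm{LDP}(H)$ is NP-hard on plain instances. Under ETH, these instances cannot be solved in time $2^{o(N)}$. Every instance can be solved in time $3^N$ times a polynomial in the input size.*

If the span is bounded, it suffices to guess short pieces of tracks around a vertex cover of the lifted graph.

**Proposition 2.** *Consider an instance of span $\Delta$ whose lifted graph has matching number $\nu$. It can be solved by at most $N^{4\nu\Delta}$ minimum cost flow computations. Moreover, $\mathcal P(G,G')$ is a linear image of a polyhedron defined by equations and at most $N^{4\nu\Delta+2}$ inequalities.*

Our main theorem shows that this enumeration is nearly optimal for every single pattern.

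**Theorem 2.** *There are absolute constants $\gamma,K>0$ such that the following holds. Let $H$ be a pattern with $\nu=\nu(H)$, and let $T\ge9$.*

1. *$\mathrm{LDP}(H,T)$ can be solved in time $N^{4\nu T}$ times a fixed polynomial in the input size.*
2. *If $\nu T\ge K$ and ETH holds, no algorithm solves the plain instances of $\mathrm{LDP}(H,T)$ in time $O\big(N^{\gamma\nu T/\log(\nu T)}\big)$.*

The same reduction identifies the tractable classes of lifted graphs, assuming only $\mathrm{FPT}\ne\mathrm W[1]$.

**Corollary 1.**

1. *For every pattern $H$, the problem $\mathrm{LDP}(H)$ is W[1]-hard when parameterized by the number of frames.*
2. *Fix $T\ge9$ and a recursively enumerable class $\mathcal H$ of patterns. The problem with $T$ frames and patterns in $\mathcal H$ is solvable in polynomial time if $\nu$ is bounded on $\mathcal H$. Otherwise it is W[1]-hard when parameterized by the number of lifted edges.*

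## 6 Exact Formulations

A *linear formulation* of size $k$ represents a polytope as a linear image of a polyhedron defined by equations and $k$ inequalities. A *semidefinite formulation* of size $k$ represents it as a linear image of an affine section of the cone of $k\times k$ positive semidefinite matrices. Lower bounds for the second kind also apply to the first. In these models we need no complexity assumption and lose no logarithm.

**Theorem 3.** *There are absolute constants $\gamma,K>0$ such that the following holds. Let $H$ be a pattern with $\nu=\nu(H)$, and let $T\ge9$.*

1. *For every instance of $\mathrm{LDP}(H,T)$, the polytope $\mathcal P(G,G')$ has a linear formulation of size at most $N^{4\nu T}$.*
2. *If $\nu T\ge K$, there are instances of $\mathrm{LDP}(H,T)$ with arbitrarily large $N$ for which every semidefinite formulation of $\mathcal P(G,G')$ has size at least $N^{\gamma\nu T}$.*

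## 7 Conclusion

The worst-case difficulty of lifted disjoint paths is governed by the matching number of the lifted graph times the number of frames. Two gaps remain. The logarithm in Theorem 2 is inherited from Marx's bound, and any improvement of that bound transfers through Proposition 1. Our lower bounds also leave out $3\le T\le8$. Some condition on $T$ is needed: for $T\le2$ each lifted variable is zero or equals a base variable, so the problem is a minimum cost flow problem.

## 8 Appendix

### 8.1 Proofs for Section 4

**Proof of Lemma 1.** All strands of one variable have the same first port and the same last port, which we call its *poles*. They are $A_j^+,B_j^-$ for $\alpha_j$, they are $B_{j+1}^+,A_{j+1}^-$ for $\beta_j$, and they are $X_z^+,Y_z^-$ for $z$. These ports are distinct and occur nowhere else.

Every other port of the port graph occurs exactly once. This is clear for dummy ports. For a fixed pair $(j,\rho)$:

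- $p_1^-$ and $q_1^+$ occur in the strand of $(\alpha_j,\rho)$;
- $p_h^+$, $q_h^-$, $r_h^+$ and $r_h^-$ occur in $W_h$, for $h=1,2,3$;
- $p_h^-$ and $q_h^+$ occur in $W_{h-1}$, for $h=2,3$.

Each block lies in exactly one strand. Hence the port graph has one component per variable, consisting of internally disjoint paths between its poles.

Fix a variable and write each of its strands as $o_0,i_0,o_1,i_1,\dots,o_L,i_L$. A perfect matching contains $o_0i_0$ for exactly one strand. On that strand $o_1$ must be matched to $i_1$, then $o_2$ to $i_2$, and so on up to $o_Li_L$. On every other strand $i_0$ must be matched to $o_1$, then $i_1$ to $o_2$, and so on up to $i_{L-1}o_L$. Conversely, every choice of one strand gives a perfect matching of the component in this way. The chosen strand defines the value of the variable.

Thus an edge listed with its out-port first is used exactly when its strand is chosen. An edge listed with its in-port first is used exactly when its strand is not chosen. The test edges in the first two rows of the table are of the first kind, and those in the third row are of the second kind. Each lies on the strand named by its guard. ∎

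**Proof of Lemma 2.** Each node has at most one outgoing edge in $M_\sigma$. The nodes $A_{\ell+1}$ and $B_1$ have none, because their out-ports lie on no strand. So it suffices to exhibit the claimed paths.

For constraint $j$, consider the nodes of $(j,\sigma(\alpha_j))$. If $\sigma$ passes $j$, then by Lemma 1 the matching contains both paths
$$A_j\to p_1\to p_2\to p_3\to A_{j+1},\qquad B_{j+1}\to q_3\to q_2\to q_1\to B_j. \tag{1}$$
Otherwise let $C_h$ be the first condition that fails. Then the matching contains
$$A_j\to p_1\to\dots\to p_h\to r_h\to q_h\to\dots\to q_1\to B_j. \tag{2}$$

If all constraints are passed, the left paths in (1) lead from $A_1$ to $A_{\ell+1}$. Otherwise let $j$ be the first constraint that is not passed. The left paths in (1) lead from $A_1$ to $A_j$, path (2) leads to $B_j$, and the right paths in (1) lead to $B_1$. ∎

**Proof of Proposition 1.** Each pair $(j,\rho)$, each pair $(z,a)$ and each node of $H$ contributes a constant number of nodes and base edges. This gives the size and time bounds.

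*Frames.* Put $T=8\ell+1$ and assign frames as follows.

| Node | $A_j$ | $p_h$ | $r_h$ | $q_h$ | $B_j$ |
|---|---|---|---|---|---|
| Frame | $4j-3$ | $4j-3+h$ | $4\ell+1$ | $8\ell+5-4j-h$ | $8\ell+5-4j$ |

This agrees with $p_4=A_{j+1}$ and $q_4=B_{j+1}$, and the frame increases along every test edge.

Only one port of each dummy node occurs in the strands. Put the node in frame $1$ if this is its out-port, and in frame $T$ otherwise. Within a group, only $A_1$ lies in frame $1$ and only $B_1$ lies in frame $T$. Since $A_1^-$ and $B_1^+$ lie on no strand, the frame also increases along all edges with a dummy endpoint. Put the remaining nodes of $H$ in frame $1$. Then $G$ is acyclic and has $T$ frames.

*Base costs.* Let $2\mu$ be the number of ports in the port graph. The edges of a solution between inner nodes form a matching of the port graph. Their cost is therefore at least $-\mu$, with equality exactly if they form some $M_\sigma$. Conversely, since $G$ is acyclic, each $M_\sigma$ is a union of node-disjoint paths of $G$. Adding edges from $s$ and to $t$ turns it into a solution.

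*Lifted costs.* In $G-\{s,t\}$, every dummy node is a source or a sink, and the unmatched nodes of $H$ are isolated. In particular, no directed path joins two different groups. The only nodes of $H$ in group $i$ are $v_i$ and $w_i$. Hence all lifted variables other than the $y'_{v_iw_i}$ vanish in every solution. It follows that every solution costs at least
$$\theta=-\mu+\sum_{i=1}^{\nu}\min\{c'_{v_iw_i},0\}.$$

*Equality.* A solution costs $\theta$ exactly if its edges between inner nodes form some $M_\sigma$, every negative edge $v_iw_i$ has $y'_{v_iw_i}=1$, and every positive one has $y'_{v_iw_i}=0$. By Lemma 2 and the choice of $w_i$, the requirement on $v_iw_i$ says, for either sign, that $\sigma$ passes all constraints of group $i$.

Now $\sigma$ passes all constraints if and only if its restriction to the variables of $I$ satisfies $I$ and
$$\sigma(\alpha_j)=\sigma(\beta_j)=(\sigma(z_j),\sigma(z_j'))\quad\text{for all }j.$$
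Every satisfying assignment extends to such a $\sigma$. Finally, $e(z,a)\in M_\sigma$ if and only if $\sigma(z)=a$. ∎

### 8.2 Proofs for Section 5

**Proof of Theorem 1.** Deciding 3-colourability is NP-hard. Under ETH it has no $2^{o(n+m)}$ algorithm on graphs with $n$ vertices and $m$ edges (Impagliazzo et al., 2001). It is a binary CSP of size $O(n+m)$ with $m$ constraints. For fixed $H$, Proposition 1 with $\ell=\max\{m,1\}$ gives a plain instance with $N=O(n+m)$. Its optimum is $\theta$ if and only if the graph is 3-colourable. Both lower bounds follow.

For the algorithm, note that a track in an acyclic graph is determined by its set of inner nodes. The objective is a sum over the tracks, with each term depending only on its own track. For every $S\subseteq V'$, compute the cheapest partition of $S$ into tracks by trying all nonempty subsets of $S$ as one track. This examines at most $3^N$ pairs of sets. The optimum is the minimum over all $S$. ∎

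**Proof of Proposition 2.** Let $U$ consist of the $2\nu$ endpoints of a maximum matching of $G'$. Every lifted edge has an endpoint in $U$.

Given a solution, the *window* of $u\in U$ is the list of the $\Delta$ nodes before $u$ and the $\Delta$ nodes after $u$ on its track. If the track is too short, we pad the list with copies of $s$ or $t$. If $u$ is unused, its window is $(u,\dots,u)$. The *signature* of the solution is the list of all windows.

There are at most $N^{4\nu\Delta}$ candidate signatures. Discard those in which some window is neither $(u,\dots,u)$ nor a padded path of $G$ through its node $u$.

The signature determines $y'$. Indeed, if $vw\in E'$ and $v\in U$, then $y'_{vw}=1$ exactly if $w$ occurs in the second half of the window of $v$. The case $w\in U$ is symmetric.

The vectors $(x,y)$ of solutions are the integer points of the network flow polytope
$$\mathcal F=\Big\{(x,y):\ y\ge0,\ x\le1,\ \sum_{uv\in E}y_{uv}=x_v=\sum_{vw\in E}y_{vw}\ \text{ for all }v\in V'\Big\},$$
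which is integral. Prescribing a signature amounts to setting $x_u=0$ for the unused nodes $u\in U$ and $y_e=1$ for the edges on the other windows. This defines a face of $\mathcal F$, possibly empty. Optimizing over it is a minimum cost flow problem with lower bounds. Adding the lifted cost of the signature and taking the best result solves the instance.

Finally, $\mathcal P(G,G')$ is the convex hull of the nonempty faces, each extended by its constant vector $y'$. Each is defined by equations and $|E|+N-2$ inequalities. The convex hull of nonempty polytopes with $k_1,k_2,\dots$ inequalities has a linear formulation of size $\sum_i(k_i+1)$ (Balas, 1998). Since $|E|+N-1\le N^2$, the claim follows. ∎

The problem $\mathrm{ColSub}(\Gamma)$ takes an $n$-vertex graph whose vertices are coloured by $V(\Gamma)$. It asks for one vertex of each colour such that the vertices chosen for adjacent colours are adjacent. We use the theorem of Marx (2010) in the form of (Curticapean et al., 2024, Theorem 1.1):

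> Under ETH, there are $\gamma_0>0$ and graphs $\Gamma_\kappa$ with $\kappa$ vertices and maximum degree at most 3 such that, for every $\kappa\ge2$, the problem $\mathrm{ColSub}(\Gamma_\kappa)$ has no $O(n^{\gamma_0\kappa/\log\kappa})$ algorithm.

**Proof of Theorem 2.** The first part follows from Proposition 2 and $\Delta\le T-1$.

For the second part, put $\ell=\lfloor(T-1)/8\rfloor$ and $\kappa=\lfloor2\nu\ell/3\rfloor$. Since $T\ge9$, we have $\ell\ge T/16$. For $K\ge96$ this gives $\nu T/48\le\kappa\le\nu T$, and hence
$$\frac{\kappa}{\log\kappa}\ \ge\ \frac{\nu T}{48\log(\nu T)}. \tag{3}$$

An instance of $\mathrm{ColSub}(\Gamma_\kappa)$ is a binary CSP of size $O(n^2)$ with at most $3\kappa/2\le\nu\ell$ constraints. If a domain or relation is empty, we reject it. Otherwise Proposition 1 converts it into a plain instance of $\mathrm{LDP}(H,T)$ with $N=O(n^2)$. This takes time $O(n^{c_0})$ for an absolute constant $c_0$. Only the hidden factors depend on $H$ and $T$.

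Set $\gamma=\gamma_0/96$. By (3), we can choose $K$ so large that $\gamma_0\kappa/\log\kappa\ge c_0$ whenever $\nu T\ge K$. Again by (3), an algorithm with running time $O(N^{\gamma\nu T/\log(\nu T)})$ would then solve $\mathrm{ColSub}(\Gamma_\kappa)$ in time $O(n^{\gamma_0\kappa/\log\kappa})$. This contradicts ETH. ∎

**Proof of Corollary 1.** The W[1]-hard problem of finding a clique of size $\kappa$ is a binary CSP with $\binom\kappa2$ constraints. For the first part, apply Proposition 1 with $\ell=\binom\kappa2$.

In the second part, the bounded case follows from Proposition 2. In the unbounded case, enumerate $\mathcal H$ until a pattern with $\nu(H)\ge\binom\kappa2$ appears, and apply Proposition 1 with $\ell=1$. This pattern is a computable function of $\kappa$ alone, so we obtain a parameterized reduction. ∎

### 8.3 Proofs for Section 6

The *psd rank* of a nonnegative matrix $M$ is the least $k$ such that $M_{ij}=\operatorname{tr}(P_iQ_j)$ for positive semidefinite $k\times k$ matrices $P_i,Q_j$. For $f:\{0,1\}^m\to\mathbb R_{\ge0}$, let $\deg_{\rm sos}f$ be the least $d$ such that $f$ is, on $\{0,1\}^m$, a sum of squares of polynomials of degree at most $d/2$. We write $[n]=\{1,\dots,n\}$, and $\delta(S)$ for the set of edges with exactly one end in $S$. We use three published results.

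**(A)** Suppose a polytope has a semidefinite formulation of size $k$. Take finitely many affine functions that are nonnegative on it. The matrix of their values at its vertices has psd rank at most $k+1$ (Fiorini et al., 2015; Gouveia et al., 2013).

**(B)** For every $f:\{0,1\}^m\to\mathbb R_{\ge0}$ there is $C>0$ such that the following holds for $n\ge2m$. The matrix with entries $f(\zeta_{\varphi(1)},\dots,\zeta_{\varphi(m)})$, indexed by strictly increasing maps $\varphi:[m]\to[n]$ and by $\zeta\in\{0,1\}^n$, has psd rank at least $C(n/\log n)^{(\deg_{\rm sos}f-2)/4}$ (Lee et al., 2015, Theorem 1.8).

**(C)** There is $\eta>0$ such that, for every sufficiently large even $u$, some cubic graph on $u$ vertices satisfies $|\delta(S)|\ge\eta|S|$ whenever $|S|\le u/2$ (Bollobás, 1988).

Take a graph as in (C) and number its edges $1,\dots,m$, where $m=3u/2$. Give its vertices signs $b_v\in\{\pm1\}$ with product $-1$, and put $b_S=\prod_{v\in S}b_v$. For $F\subseteq[m]$ and $\xi\in\{0,1\}^m$, let $\chi_F(\xi)=\prod_{e\in F}(-1)^{\xi_e}$. Define
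$$f=\sum_v\frac{1-b_v\chi_{\delta(v)}}2-1 .$$
Each edge has two ends, so $\prod_v b_v\chi_{\delta(v)}=-1$. At every point, therefore, some summand equals $1$, and so $f\ge0$.

The next lemma is essentially due to Grigoriev (2001). We include the argument for completeness.

**Lemma 3.** $\deg_{\rm sos}f\ge\eta u/4$.

*Proof.* Define a linear functional $\Lambda$ on the functions on $\{0,1\}^m$ as follows. Put $\Lambda(\chi_F)=b_S$ if $F=\delta(S)$ with $|S|<u/2$, and $\Lambda(\chi_F)=0$ if there is no such $S$. The graph is connected, so $S$ is unique. We have $\Lambda(1)=1$ and $\Lambda(\chi_{\delta(v)})=b_v$, hence $\Lambda(f)=-1$. It remains to show that $\Lambda(g^2)\ge0$ for every $g=\sum_{|F|<\eta u/8}g_F\chi_F$.

Call two edge sets $F,F'$ of size less than $\eta u/8$ equivalent if $F\triangle F'=\delta(S)$ for some $S$. This is an equivalence relation, because $\delta(S)\triangle\delta(S')=\delta(S\triangle S')$. By expansion, the smaller side of such a cut has fewer than $u/4$ vertices.

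Fix a representative $F_0$ of each class and write its members as $F=F_0\triangle\delta(S_F)$ with $|S_F|<u/4$. For equivalent $F,F'$ we have $F\triangle F'=\delta(S_F\triangle S_{F'})$ and $|S_F\triangle S_{F'}|<u/2$. Hence $\Lambda(\chi_F\chi_{F'})=b_{S_F}b_{S_{F'}}$. For inequivalent sets the value is $0$. Consequently
$$\Lambda(g^2)=\sum_{\text{classes }\mathcal C}\Big(\sum_{F\in\mathcal C}g_Fb_{S_F}\Big)^2\ge0. \qquad ∎$$

**Proof of Theorem 3.** The first part follows from Proposition 2, since $4\nu(T-1)+2\le4\nu T$.

For the second part, put $\ell=\lfloor(T-1)/8\rfloor$ and let $u$ be the largest even number with $3u/2\le\nu\ell$. For $K$ large enough, (C) applies to $u$, and we have $u\ge\nu T/48$ and $\eta u>40$. Let the cubic graph and $f$ be as above.

Define a binary CSP $I_n$. It has one variable for each vertex $v$, whose values are the maps $\tau:\delta(v)\to[n]$. For each edge $e$, one constraint requires the maps at its two ends to agree on $e$. There are $m\le\nu\ell$ constraints, and $\|I_n\|=O(n^5)$ for fixed $H$ and $T$. The satisfying assignments correspond to the maps $\varphi:[m]\to[n]$. Let $\mathcal S_n$ be the convex hull of their indicator vectors.

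Apply Proposition 1 to $I_n$. This gives an instance of $\mathrm{LDP}(H,T)$ with $n\le N=O(n^5)$. Its solutions of cost $\theta$ span a face of $\mathcal P(G,G')$, and this face projects onto $\mathcal S_n$. Intersecting with a hyperplane and projecting do not increase the size of a formulation. So a semidefinite formulation of $\mathcal P(G,G')$ of size $k$ gives one of $\mathcal S_n$ of size $k$.

For $\zeta\in\{0,1\}^n$, consider the affine function
$$\lambda\ \mapsto\ \sum_{v}\sum_{\tau}\lambda_{v,\tau}\,\frac{1-b_v\prod_{e\in\delta(v)}(-1)^{\zeta_{\tau(e)}}}{2}\;-\;1 .$$
At the vertex of $\mathcal S_n$ given by $\varphi$, its value is $f(\zeta_{\varphi(1)},\dots,\zeta_{\varphi(m)})\ge0$. The matrix of these values contains the matrix in (B). By (A), (B) and Lemma 3,
$$k+1\ \ge\ C\,(n/\log n)^{\eta u/16-1/2}.$$
Since $\eta u>40$, the exponent is strictly larger than $\eta u/20$. As $N=O(n^5)$, all sufficiently large $n$ satisfy
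$$k\ \ge\ N^{\eta u/100}\ \ge\ N^{\eta\nu T/4800}.$$
The theorem holds with $\gamma=\eta/4800$. ∎
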